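# Learning Emphatic Traces from Replay at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Emphatic weightings stabilize off-policy temporal-difference learning. They can be accumulated along a trajectory, which gives heavy-tailed weights, or predicted from the state, which requires an accurate model of the expected emphasis. We determine how well the emphatic fixed point can be learned from replay when no such model is given. Suppose that there are $S$ states, that the expected emphasis is bounded, and that the buffer holds $N$ independent segments of length $\ell\le(\log N)^{O(1)}$. Up to a factor $N^{o(1)}$, the minimax error is

$$\frac{\sqrt N+\gamma^{\ell}M+M^{1/p}}{N},\qquad M=\min\{S,N\},$$

where $p\in(1,2]$ is the tail index of the followon trace, capped at 2. For deterministic target policies the factor is polylogarithmic. The rate is attained by pooling emphasis at frequent states and carrying it through rare states by importance sampling. This needs no knowledge of $p$ or $S$. The lower bound holds for every pair of distinct state-independent policies, and shows that segments of logarithmic length are as good as an uncut trajectory.

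---

Emphatic TD learning avoids off-policy divergence by reweighting each update with a followon trace (Sutton et al., 2016). The trace depends on the entire past and often has infinite variance, so it is poorly suited to experience replay. Jiang et al. (2021b) proposed to learn its conditional expectation by time-reversed TD learning. Their algorithm, X-ETD($n$), converges and has lower variance *provided that the learned emphasis is accurate*.

In a large environment this cannot be taken for granted, because many states appear in the buffer only once or twice. Three questions remain. How much of the trace's variance can be removed by learning? What is lost when experience is stored as disconnected segments? How long should those segments be?

The formula in the abstract answers all three. Methods that ignore state identities, including truncated and clipped traces, have worst-case error at least about $N^{1/p}/N$. Learning the emphasis replaces $N^{1/p}$ by $M^{1/p}$, so the cost of heavy tails is set by the number of distinct states rather than the number of samples. Disconnecting the segments costs $\gamma^\ell M/N$. In particular, the error $N^{-1/2}$ is reached at $N\approx S^2$ with segments of fixed length, and at $N\approx S^{2/p}$ with segments of logarithmic length.

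We contribute 1) an *anchored* emphatic weighting for replay, computed without reference to rewards or features; 2) variance, stability and convergence guarantees for it, with no assumption that the emphasis is representable or that every state is visited; 3) matching lower bounds for all algorithms, in both the replay and the sequential setting. As a special case we obtain the minimax rate for off-policy estimation of the excursion value with known action probabilities.

## 1 Background

### 1.1 Problem setup

Consider a finite MDP with rewards $r(s,a)\in[-1,1]$ and constant discount $\gamma\in(0,1)$. The target policy is $\pi$, the behavior policy is $\mu$, and the ratios $\rho(a|s)=\pi(a|s)/\mu(a|s)$ are known. We write $\rho_t=\rho(A_t|S_t)$ and $R_{t+1}=r(S_t,A_t)$.

**Assumption 1.** (Ergodicity and coverage) The chain induced by $\mu$ is ergodic, with stationary distribution $d_\mu$, and $\rho\le\rho_{\max}$.

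In the *i.i.d. setting* the learner has $N$ independent segments $(S_0,A_0,R_1,\dots,S_\ell)$, each generated by $\mu$ from $S_0\sim d_\mu$. The number of transitions is $T=N\ell$. The *sequential setting* is the case $N=1$. Neither the dynamics nor $d_\mu$ is known.

Our upper bounds depend on the state space only through

$$M_N=\sum_s\min\{1,Nd_\mu(s)\}\le\min\{S,N\}.$$

Up to a constant factor, $M_N$ is the expected number of distinct starting states in the buffer.

### 1.2 Emphatic policy evaluation

Fix $n\le\ell$, and call $n$ consecutive transitions a *window*. The i.i.d. model of Jiang et al. (2021b) is the case $\ell=n$. With features $\boldsymbol\phi_t=\boldsymbol\phi(S_t)\in\mathbb R^d$, the off-policy TD($n$) update on a window $x$ is $\mathbf w\leftarrow\mathbf w+\alpha(\mathbf b(x)-\mathbf A(x)\mathbf w)$, where

$$\mathbf A(x)=\boldsymbol\phi_0\sum_{k<n}\Big(\prod_{t<k}\gamma\rho_t\Big)\rho_k(\boldsymbol\phi_k-\gamma\boldsymbol\phi_{k+1})^\top,\qquad \mathbf b(x)=\boldsymbol\phi_0\sum_{k<n}\Big(\prod_{t<k}\gamma\rho_t\Big)\rho_kR_{k+1}.$$

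ETD($n$) (Jiang et al., 2021a) multiplies this update by the Monte Carlo trace $F_t=1+F_{t-n}\prod_{i=t-n}^{t-1}\gamma\rho_i$. Put

$$\mathbf Q=\gamma^n\mathbf P_\pi^n,\qquad H=\frac1{1-\gamma^n},\qquad \kappa=\rho_{\max}^n,$$

where $\mathbf P_\pi$ is the transition matrix of $\pi$. The *expected emphasis* $f$ is given by $d_\mu(s)f(s)=\sum_{k\ge0}(d_\mu^\top\mathbf Q^k)(s)$. For a function $y$ of a window, define the *emphatic average*

$$I(y)=\sum_sd_\mu(s)f(s)\,\mathbb E_\mu[y\mid S_0=s].$$

Let $\mathbf A$ and $\mathbf b$ be the emphatic averages of $\mathbf A(\cdot)$ and $\mathbf b(\cdot)$. The goal is to learn the ETD($n$) fixed point $\mathbf w_*=\mathbf A^{-1}\mathbf b$.

**Assumption 2.** (Tail exponent) The number $p\in(1,2]$ satisfies $\sum_a\mu(a|s)(\gamma\rho(a|s))^p\le1$ for all $s$.

Some such $p$ always exists, because the sum is at most $\gamma^p\rho_{\max}^{p-1}$. For state-independent policies, the exponent giving equality is the tail index of $F_t$ (Kesten, 1973).

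**Assumption 3.** (Bounded expected emphasis) $f\le C$.

This is the situation that motivates learning the emphasis: the trace may have infinite variance, but its conditional mean is moderate.

**Assumption 4.** (Features) $\|\boldsymbol\phi(s)\|\le1$ and $\mathbb E_{d_\mu}[\boldsymbol\phi\boldsymbol\phi^\top]\succeq\omega\mathbf I$ for some $\omega>0$.

For the constant feature $\phi\equiv1$ we have $\mathbf A=1$, and $\mathbf w_*$ is the excursion value $J=\sum_sd_\mu(s)v_\pi(s)$.

## 2 Proposal: Anchor the Trace at Frequent States

At a frequent state, incoming emphasis can be averaged over many visits and passed to other segments. At a rare state there may be no other segment to receive it, so we continue along the current one.

Let $K=\lceil H\log N\rceil+1$ and $h=\min\{\lfloor\ell/n\rfloor,K\}$. Let $\lambda$ be a threshold, with default value $48K^2\log N$. Split the buffer into batches $0,\dots,K$, each with $N_0=\lfloor N/(K+1)\rfloor$ segments.

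**Anchors.** The anchor set $\mathcal H$ consists of the states that begin at least $2\lambda$ segments of batch 0. For each segment and $0\le j\le h$, define

$$Y_j=S_{jn},\qquad G_j=\prod_{t<jn}\gamma\rho_t,\qquad\tau=\min\{1\le j\le h:Y_j\in\mathcal H\},\qquad\sigma=\min\{\tau,h\},$$

with $\min\emptyset=\infty$. A superscript $i$ identifies the segment.

**Pooling.** Each segment of batch 1 has starting weight $U^i=1$. For $k=1,\dots,K$, batch $k$ delivers to each anchor $s$ the emphasis

$$X_{k+1}(s)=\sum_{i\in\text{batch }k}U^iG^i_\tau\,\mathbb 1\{\tau^i\le h,\ Y^i_\tau=s\}.\tag{1}$$

Let $c_k(s)$ count the segments of batch $k$ that start at $s$. For $k\ge2$, a segment of batch $k$ that starts at an anchor $s$ receives $U^i=X_k(s)/c_k(s)$. The other segments receive $U^i=0$.

**Replay.** Window $j$ of segment $i$, which runs from $Y_j^i$ to $Y_{j+1}^i$, has weight

$$\hat F^i_j=U^iG^i_j\,\mathbb 1\{j<\sigma^i\}.$$

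*Anchored ETD($n$)* samples windows independently, with probabilities proportional to these weights, and applies the TD($n$) update. We write

$$\hat I(y)=\frac1{N_0}\sum_{i,j}\hat F^i_j\,y^i_j,$$

where $y^i_j$ is the value of $y$ on that window. The estimates $\hat{\mathbf A}$ and $\hat{\mathbf b}$ are defined in the same way.

Equation (1) is a tabular time-reversed backup for the chain observed on $\mathcal H$. Between anchors, the weights are multiplied as in the Monte Carlo trace. Computing them takes one pass over the data and a dictionary of states.

## 3 Anchored Emphatic TD Learning

All proofs are in the supplementary material.

### 3.1 Variance

The weights split into a part with bounded second moment and a heavy-tailed part whose size is governed by $M_N$. Reveal the data in the following order: batch 0, all starting states, and then the windows by batch, segment and position. Call a weight *predictable* if it is determined before its window is revealed.

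**Proposition 1.** (Confined tails) *Suppose that Assumptions 1–3 hold, $N\ge2(K+1)$, and $\lambda\ge\max\{48K^2\log N,4\kappa C\}$. There are nonnegative predictable weights $\hat F^{\rm c}$ and $\hat F^{\rm r}$ such that, with probability at least $1-1/N$, $\hat F=\hat F^{\rm c}+\hat F^{\rm r}$ on all windows. For an absolute constant $c$,*

$$\mathbb E\sum(\hat F^{\rm c})^2\le16C^2N,\qquad\Big(\mathbb E\sum(\hat F^{\rm r})^p\Big)^{1/p}\le c\,\kappa CK^3(\lambda M_N)^{1/p}.$$

**Proposition 2.** (Emphatic averages) *Under the same conditions, for every window function with $|y|\le1$ and an absolute constant $c$,*

$$\mathbb E\min\{1,|\hat I(y)-I(y)|\}\le c\,\kappa^2HCK^4\lambda\;\frac{\sqrt N+\gamma^{\ell-2n}M_N+M_N^{1/p}}{N}.$$

### 3.2 Convergence

**Theorem 1.** (Convergence of anchored ETD($n$)) *Suppose that Assumptions 1–4 hold, $N\ge2$, and $\lambda$ has its default value. Let the step sizes be deterministic and nonnegative, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Put*

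$$\epsilon_N=c\,(\log N)^7\;\frac{\sqrt N+\gamma^\ell M_N+M_N^{1/p}}N,$$

*for a suitable $c$ depending only on $\gamma,n,\rho_{\max},C,d,\omega$. With probability at least $1-\epsilon_N$ over the buffer, $\hat{\mathbf A}$ is positive definite and the iterates converge almost surely to $\hat{\mathbf w}=\hat{\mathbf A}^{-1}\hat{\mathbf b}$. Setting $\hat{\mathbf w}=0$ otherwise,*

$$\mathbb E\min\{1,\|\hat{\mathbf w}-\mathbf w_*\|\}\le\epsilon_N.$$

### 3.3 Optimality

Fix $\gamma$, $n$ and $C\ge2H$. Fix any two distributions $\pi\ne\mu$ on a finite action set $\mathcal A$, with $\mu>0$, and use them in every state. Let $p$ be the largest exponent allowed by Assumption 2. For $S\ge2$, define

$$\mathcal R(N,\ell,S)=\inf_{\hat J}\ \sup\ \mathbb E\min\{1,|\hat J-J|\}.$$

The infimum is over all estimators. The supremum is over MDPs with at most $S$ states that satisfy Assumptions 1 and 3. A lower bound on $\mathcal R$ is a lower bound for learning $\mathbf w_*$ with a single feature.

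**Theorem 2.** (Lower bound) *For every $\delta>0$ there is $c>0$ such that, for all $N$, $\ell$ and $S$ with $T=N\ell\ge2$,*

$$\mathcal R(N,\ell,S)\ge c\left[\frac1{\sqrt T}+\frac{\gamma^\ell\min\{S,N\}}{\ell\,T\log^2T}+\frac{\min\{S,T\}^{1/p-\delta}}{T\log^3T}\right].$$

*If $\pi$ is deterministic, this also holds with $\delta=0$.*

The last term does not depend on how the $T$ transitions are divided into segments. Its proof hides one bit in a corridor of rare states. The bit survives only along the action sequences responsible for the tail of $F_t$, yet no action changes the uniform distribution on a layer of the corridor. The expected emphasis therefore stays bounded, while importance sampling remains unavoidable.

**Corollary 1.** (Minimax rates)

*(i) If $n\le\ell\le(\log N)^{O(1)}$ and $M=\min\{S,N\}$, then, uniformly in $S$,*

$$\mathcal R(N,\ell,S)=N^{o(1)}\,\frac{\sqrt N+\gamma^\ell M+M^{1/p}}N.$$

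*(ii) For one trajectory of length $T$, over the MDPs in the class whose behavior chain has mixing time at most $\log^2T$, the minimax error is $T^{o(1)}\big(\sqrt T+\min\{S,T\}^{1/p}\big)/T$.*

*(iii) An estimator that uses only actions, rewards and features has worst-case error at least $T^{1/p-1-\delta}$ for large $T$, already on MDPs with $O_\delta(\log T)$ states.*

*For deterministic $\pi$, the factors in (i) and (ii) are polylogarithmic.*

Thus longer segments improve the rate until $\gamma^\ell M$ falls to $\max\{\sqrt N,M^{1/p}\}$, and not afterwards. This happens no later than

$$\ell=\Big(1-\frac1p\Big)\frac{\log M}{\log(1/\gamma)}.$$

### 3.4 Illustration on a two-action problem

Take $\gamma=0.99$, $\mu=(0.5,0.5)$ and $\pi=(0.6,0.4)$. Even this mild mismatch gives $p\approx1.5$. The table lists the rates for $p=3/2$, up to factors $N^{o(1)}$.

| | $S=N^{1/2}$ | $S=N^{3/4}$ | $S=N^{9/10}$ |
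|---|---|---|---|
| State identities ignored (lower bound) | $N^{-1/3}$ | $N^{-1/3}$ | $N^{-1/3}$ |
| Segments of fixed length (minimax) | $N^{-1/2}$ | $N^{-1/4}$ | $N^{-1/10}$ |
| Segments of critical length (minimax) | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-2/5}$ |

In the last two columns, anchoring improves polynomially on every Monte Carlo trace and on every method that learns from independent $n$-step windows.

## 4 Related Work

Expected emphasis was learned by Zhang et al. (2020) and Jiang et al. (2021b), following work on density ratios by Hallak and Mannor (2017) and Liu et al. (2018). Van der Laan and Kallus (2026a,b) give guarantees for learned occupancy ratios without Bellman completeness. Their bounds involve the approximation error of a ratio class. We assume no such class.

Truncated and restarted traces were analyzed by Zhang and Whiteson (2022) and Guan et al. (2022). Hu and Wager (2023) proved slow minimax rates under partial observability. Jia et al. (2024) showed that trajectories and concentrability do not prevent exponential dependence on the horizon when the state space is very large. Theorem 2 identifies how many fully observed states this kind of hardness requires, and finds its exponent for each pair of policies.

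Pooling ratios by state is the idea of marginalized importance sampling (Xie et al., 2019; Yin and Wang, 2020), whose main guarantees require every state to be visited often. Yuan et al. (2021) combine state ratios and action ratios at a fixed lag. Ma et al. (2022) prove the optimality of switching between plug-in and importance-sampling estimates in bandits. The closest idea to anchoring is due to Mou and Qian (2024), who bootstrap on a subset of states and roll out elsewhere in on-policy evaluation. Our weighting is an off-policy, time-reversed relative of theirs.

The second term of Theorem 2 uses moment matching, as in Wu and Yang (2016). Zeng et al. (2024) used this method to prove a bound of order $S/(N\log N)$ for treatment effects with unknown propensities. Here the propensities are known, and the difficulty comes from joining segments.

## 5 Conclusion

We determined the minimax rate for learning the emphatic fixed point as a function of the buffer size, the segment length, the number of states and the tail index of the trace. It is attained by using expected emphasis at frequent states and Monte Carlo emphasis elsewhere. We have not optimized logarithmic factors or the dependence on $C$ and $H$, and for stochastic target policies a subpolynomial gap remains. The algorithm matches states exactly, so it gains over importance sampling only when states recur. Doing better in the worst case requires additional structure.

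---

# Supplementary Material

## A Anchored ETD($n$)

Write $\lambda_s=N_0d_\mu(s)$, $\varepsilon=1/(2K)$ and $\eta=\sum_{s\notin\mathcal H}d_\mu(s)$. In this section, $\lesssim$ hides an absolute constant. For an anchor $s$, let $z_k(s)$ count the segments of batch $k$ with $\tau\le h$ and $Y_\tau=s$. For $k\ge2$ we count only those that start in $\mathcal H$.

**Lemma 1.** (Counts) *Under the conditions of Proposition 1, the following all hold with probability at least $1-1/N$.*

*(a) $\lambda_s\ge\lambda$ for $s\in\mathcal H$, and $\lambda_s\le4\lambda$ for $s\notin\mathcal H$.*

*(b) $|c_k(s)-\lambda_s|\le\varepsilon\lambda_s$ for all $s\in\mathcal H$ and $1\le k\le K$.*

*(c) For all $s\in\mathcal H$, $z_1(s)\le(1+\varepsilon)K\lambda_s$, and $z_k(s)\le(1+\varepsilon)\lambda_s$ for $2\le k\le K$.*

*Proof.* At most $N$ states have $\lambda_s>4\lambda$. By the Chernoff bound, each is left out of $\mathcal H$ with probability at most $e^{-\lambda/2}$. A state with $x=\lambda_s/\lambda<1$ is included with probability at most

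$$e^{-x\lambda}(ex/2)^{2\lambda}\le(ex/4)^\lambda\le xe^{-\lambda/3}.$$

These values of $x$ sum to at most $N$. So (a) fails with probability at most $2Ne^{-\lambda/3}$.

Condition on batch 0 and assume (a). All the counts are then binomial. We have $\mathbb Ec_k(s)=\lambda_s$ and $\mathbb Ez_1(s)\le h\lambda_s\le K\lambda_s$. By stationarity,

$$\Pr(Y_0\in\mathcal H,\ \tau=j,\ Y_j=s)=\Pr(Y_h=s,\text{ and the last visit to }\mathcal H\text{ before }h\text{ is at }h-j).$$

The events on the right are disjoint as $j$ varies, so $\mathbb Ez_k(s)\le\lambda_s$ for $k\ge2$. Each one-sided inequality in (b) and (c) therefore fails with probability at most $e^{-\varepsilon^2\lambda/3}\le N^{-4}$. There are at most $3KN$ of them. The total failure probability is at most $5/N^2\le1/N$. ∎

Under (a),

$$N_0\eta=\sum_{s\notin\mathcal H}\lambda_s\le4\lambda M_N.\tag{2}$$

**Proof of Proposition 1.** If (a) fails, set both weights to zero. Otherwise condition on batch 0.

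*The decomposition.* We separate the emphasis that has never left $\mathcal H$. For $s\in\mathcal H$, put $X_1^{\rm c}(s)=c_1(s)$ and

$$X^{\rm c}_{k+1}(s)=\sum_{i\in\text{batch }k}U^{{\rm c},i}G_1^i\,\mathbb 1\{Y^i_1=s\}.$$

Here $U^{{\rm c},i}=X_k^{\rm c}(s)/c_k(s)$ if segment $i$ starts at $s\in\mathcal H$, and $U^{{\rm c},i}=0$ otherwise. Define

$$U^{{\rm r},i}=U^i-U^{{\rm c},i},\qquad\tilde U^i=U^{{\rm r},i}+U^{{\rm c},i}\,\mathbb 1\{Y_1^i\notin\mathcal H\}.$$

Subtracting from (1) gives

$$X_{k+1}(s)-X_{k+1}^{\rm c}(s)=\sum_{i\in\text{batch }k}\tilde U^iG^i_\tau\,\mathbb 1\{\tau^i\le h,\ Y^i_\tau=s\}.\tag{3}$$

In particular, $U^{\rm r}\ge0$ by induction.

Let $\iota_k$ be the indicator that (b) holds and that (c) holds for all batches before $k$. In batch $k$ set

$$\hat F^{\rm c}_j=\iota_kU^{\rm c}\,\mathbb 1\{j=0\},\qquad\hat F^{\rm r}_0=\iota_kU^{\rm r},\qquad\hat F_j^{\rm r}=\iota_k\tilde UG_j\,\mathbb 1\{j<\sigma\}\quad(j\ge1).$$

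These weights are predictable. Since $1\le j<\sigma$ implies $Y_1\notin\mathcal H$, they sum to $\hat F$ on the event of Lemma 1.

*Second moments.* Let $\mathbb E_0$ denote expectation given all starting states, and assume (b). We show by induction on $k$ that

$$\mathbb E_0X_k^{\rm c}(s)^2\le8C^2\lambda_s^2.\tag{4}$$

This holds for $k=1$, because $X_1^{\rm c}(s)\le2\lambda_s$ and $C\ge1$.

Regard $X_k^{\rm c}$ as a row vector, and let $\mathbf Q_{\mathcal H}$ be the restriction of $\mathbf Q$ to $\mathcal H$. Given the batches before $j$, the mean of $X_{j+1}^{\rm c}$ is $X_j^{\rm c}\mathbf Q_{\mathcal H}$. Thus

$$X_k^{\rm c}=X_1^{\rm c}\mathbf Q_{\mathcal H}^{k-1}+\sum_{j<k}\big(X^{\rm c}_{j+1}-X_j^{\rm c}\mathbf Q_{\mathcal H}\big)\mathbf Q_{\mathcal H}^{k-1-j}$$

is a martingale decomposition. By Assumption 3, its first term is at most $2C\lambda_s$ at $s$.

A segment of batch $j$ that starts at $x$ contributes $U^{\rm c}$ times the centered version of $G_1\mathbb 1\{Y_1\in\mathcal H\}\mathbf Q_{\mathcal H}^{k-1-j}(Y_1,s)$. This variable lies in $[0,\kappa]$ and has mean at most $\mathbf Q^{k-j}(x,s)$. The segments are conditionally independent, so

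$$\operatorname{Var}_0X_k^{\rm c}(s)\le\kappa\sum_{j<k}\sum_{x\in\mathcal H}\frac{\mathbb E_0X_j^{\rm c}(x)^2}{c_j(x)}\mathbf Q^{k-j}(x,s)\le16\kappa C^2\sum_{j<k}\sum_x\lambda_x\mathbf Q^{k-j}(x,s)\le16\kappa C^3\lambda_s.$$

Since $\lambda_s\ge4\kappa C$, this is at most $4C^2\lambda_s^2$, which proves (4).

Using $c_k(s)\ge\lambda_s/2$, we get $\mathbb E_0\sum_i(U^{{\rm c},i})^2\le16C^2N_0$ in each batch. This gives the first claim. For each segment we also get $\mathbb E_0(U^{{\rm c},i})^2\le32C^2$, and hence $\mathbb E_0(U^{{\rm c},i})^p\le(6C)^p$.

*Moments of order $p$.* For a family $Z$ indexed by the segments of batch $k$, let $\|Z\|_k=(\mathbb E\,\iota_k\sum_i|Z^i|^p)^{1/p}$. Put

$$u_k=\|U^{\rm r}\|_k,\qquad a=6\kappa C(N_0\eta)^{1/p}.$$

Then $u_1\le(N_0\eta)^{1/p}\le a$. Given the starting states, $U^{{\rm c},i}$ is independent of segment $i$. Also, $Y_1$ has marginal law $d_\mu$. Therefore

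$$\|U^{\rm c}\,\mathbb 1\{Y_1\notin\mathcal H\}\|_k\le6C(N_0\eta)^{1/p}.$$

By Assumption 2, $G_j^p$ is a supermartingale along each segment, with $G_0=1$ and $G_1\le\kappa$. For any stopping time $1\le\nu\le h$, optional stopping and Minkowski's inequality give

$$\|\tilde UG_\nu\|_k\le u_k+a.\tag{5}$$

The sum in (3) has at most $z_k(s)$ nonzero terms, and it is divided equally among $c_{k+1}(s)$ segments. By Hölder's inequality,

$$\sum_{i\in\text{batch }k+1}(U^{{\rm r},i})^p\le\max_{s\in\mathcal H}\Big(\frac{z_k(s)}{c_{k+1}(s)}\Big)^{p-1}\sum_{i\in\text{batch }k}(\tilde U^iG^i_\sigma)^p.$$

When $\iota_{k+1}=1$, the ratio is at most $3K$ for $k=1$, and at most $1+2/K$ for $k\ge2$. Hence $u_2\le6Ka$ and $u_{k+1}\le(1+2/K)(u_k+a)$ for $k\ge2$. It follows that $u_k\lesssim Ka$ for all $k\le K$.

There are at most $K^2$ pairs of a batch and a position. Summing over them with (5) gives $(\mathbb E\sum(\hat F^{\rm r})^p)^{1/p}\lesssim K^3a$. Now apply (2). ∎

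**Proof of Proposition 2.** Let $\bar y(s)=\mathbb E_\mu[y\mid S_0=s]$ and $v=(\mathbf I-\mathbf Q)^{-1}\bar y$. Then $|v|\le H$ and $I(y)=d_\mu^\top v$. Let $g_j$ be the product of the factors $\gamma\rho_t$ in window $j$, and put

$$\xi_j=y_j+g_jv(Y_{j+1})-v(Y_j).$$

These are martingale differences, with $|\xi_j|\le3\kappa H$. Along each segment,

$$\sum_{j<\sigma}G_jy_j=\sum_{j<\sigma}G_j\xi_j+v(Y_0)-G_\sigma v(Y_\sigma).$$

Multiply by $U^i$ and sum over all segments. On the event of Lemma 1, all emphasis delivered to an anchor by batch $k<K$ is passed to batch $k+1$, so the corresponding boundary terms cancel. On that event,

$$N_0|\hat I(y)-I(y)|\le\Big|\sum\hat F^{\rm c}\xi\Big|+\Big|\sum\hat F^{\rm r}\xi\Big|+\Big|\sum_{i\in\text{batch }1}\big(v(Y_0^i)-I(y)\big)\Big|+H(D_1+D_2),\tag{6}$$

where the discarded emphasis is

$$D_1=\sum_iU^iG^i_h\,\mathbb 1\{\tau^i=\infty\},\qquad D_2=\sum_sX_{K+1}(s).$$

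By Proposition 1, the first term of (6) has mean at most $12\kappa HC\sqrt N$. For the second, we use the inequality $\mathbb E|\sum Z_t|^p\le2\sum\mathbb E|Z_t|^p$, valid for martingale differences and $1\le p\le2$ (von Bahr and Esseen, 1965). It bounds the mean by a constant times $\kappa^2HCK^3(\lambda M_N)^{1/p}$. The third term has mean at most $H\sqrt{N_0}$.

For the last term, condition on batch 0 and assume (a). Let $\mathbf Q_*(x,s)=\mathbb E[G_\tau\mathbb 1\{\tau\le h,Y_\tau=s\}\mid Y_0=x]$, and set $X_1=c_1$ on all states. By (1),

$$\mathbb EX_k\le N_0\,d_\mu^\top\mathbf Q_*^{k-1}.$$

A path splits in only one way at its visits to $\mathcal H$, so $\sum_{k\ge0}\mathbf Q_*^k\le\sum_{k\ge0}\mathbf Q^k$ entrywise. Thus $\sum_k\mathbb EX_k\le N_0\mathbf m^\top$, where $\mathbf m(s)=d_\mu(s)f(s)$.

A segment with $\tau=\infty$ has $Y_1\notin\mathcal H$. Its remaining $h-1$ windows multiply its weight by $\gamma^{n(h-1)}$ in expectation. Since $\mathbf m^\top\mathbf Q\le\mathbf m^\top\le Cd_\mu^\top$, inequality (2) gives

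$$\mathbb ED_1\le N_0C\eta\,\gamma^{n(h-1)}\le4C\lambda M_N\big(\gamma^{\ell-2n}+1/N\big).$$

Here we used $\gamma^{n(K-1)}\le1/N$. The rows of $\mathbf Q_*$ sum to at most $\gamma^n$, so $\mathbb ED_2\le N_0\gamma^{nK}\le1$.

Divide (6) by $N_0\ge N/(4K)$, and add the failure probability $1/N$ from Lemma 1. ∎

**Proof of Theorem 1.** By enlarging $c$, we may assume that $N$ is large enough for Proposition 2. For $\mathbf x\in\mathbb R^d$, let $u(s)=\boldsymbol\phi(s)^\top\mathbf x$. The rows of $\mathbf Q$ sum to at most 1, and $\mathbf m^\top-\mathbf m^\top\mathbf Q=d_\mu^\top$. Using $2u(s)u(s')\le u(s)^2+u(s')^2$,

$$\mathbf x^\top\mathbf A\mathbf x=\sum_s\mathbf m(s)u(s)\big(u(s)-(\mathbf Qu)(s)\big)\ge\frac12\sum_sd_\mu(s)u(s)^2\ge\frac\omega2\|\mathbf x\|^2.$$

Since $\|\mathbf b\|\le nH$, it follows that $\|\mathbf w_*\|\le2nH/\omega$.

Let $\Delta=\|\hat{\mathbf A}-\mathbf A\|+\|\hat{\mathbf b}-\mathbf b\|$. The entries of $\mathbf A(x)$ and $\mathbf b(x)$ are bounded by $2n\kappa$. Applying Proposition 2 to each entry, with $K^4\lambda=O(\log^7N)$, bounds $\mathbb E\min\{1,\Delta\}$ at the stated rate. By Markov's inequality, $\Pr(\Delta>\omega/4)$ is bounded at the same rate.

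When $\Delta\le\omega/4$, the matrix $\hat{\mathbf A}$ is positive definite and

$$\|\hat{\mathbf w}-\mathbf w_*\|\le\frac4\omega\,(1+\|\mathbf w_*\|)\,\Delta.$$

Given the buffer, replay is a linear stochastic approximation with i.i.d. coefficients from a finite set. Its mean direction is a positive multiple of $\hat{\mathbf b}-\hat{\mathbf A}\mathbf w$. With a positive definite mean matrix and our step sizes, such a recursion converges almost surely to the root of its mean (Bertsekas and Tsitsiklis, 1996, Proposition 4.8). ∎

## B Lower bounds

In this section, constants may depend on $\gamma,\pi,\mu,\delta$. We use the following form of Le Cam's argument. Suppose that two priors on MDPs, indexed by $\zeta=\pm1$, satisfy $\zeta J\ge g$ with probability at least $0.95$, and that their data distributions are within total variation $0.2$. Any estimator has $\zeta\hat J\le0$ with average probability at least $0.4$. Hence $\mathcal R\ge0.35\min\{1,g\}$.

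Let $\mathcal A_+=\{a:\pi(a)>\mu(a)\}$ and $\psi(a)=\mathbb 1\{a\in\mathcal A_+\}-\mu(\mathcal A_+)$. Then

$$|\psi|\le1,\qquad\mathbb E_\mu\psi=0,\qquad\bar\psi:=\mathbb E_\pi\psi>0.$$

**Proof of Theorem 2.** It suffices to prove each of the three terms separately.

### B.1 The first term

Take two states, with rewards $+1$ and $-1$. Regardless of the current state and action, the next state is the first with probability $1/2+\zeta c/\sqrt T$. Then $f=H$ and $\zeta J\gtrsim T^{-1/2}$. The data contain at most $2T$ independent draws of the state. For small $c$, Pinsker's inequality bounds the total variation by $0.2$.

### B.2 The cost of disconnected segments

Put $L=\lceil\log_2(20N)\rceil$ and $W=\min\{N,\lfloor(S-1)/(2\ell)\rfloor-1\}$. If $W<1280L^4$, then $\min\{S,N\}\lesssim\ell L^4$, and the second term is dominated by the first. So assume $W\ge1280L^4$.

**The MDP.** There is a hub, and there are corridors $i=0,\dots,W$. Each corridor has two lanes $z=\pm1$ of $\ell$ states, and parameters $x_i>0$ and $\alpha_i,\beta_i\in[-1,1]$.

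At the hub, the agent stays with probability $1/2$. Otherwise it enters corridor $i$ with probability proportional to $x_i$, in a lane with mean $\alpha_i\psi(a)$, where $a$ is its action. It then advances one state per step. At the last state it receives reward $\beta_iz$ and returns to the hub. All other rewards are zero.

Under $\mu$ the lane is uniform, and only the lane depends on the policy. Hence $d_\mu^\top\mathbf P_\pi^t\le2d_\mu^\top$ for all $t$, and $f\le2H$. At each time the probability of entering a corridor is $1/(\ell+2)$. A visit already in progress at time 0 has mean reward zero. Therefore

$$J=\frac{\bar\psi\,\gamma^\ell}{(1-\gamma)(\ell+2)}\cdot\frac{\sum_ix_i\alpha_i\beta_i}{\sum_ix_i}.$$

**The priors.** Set $x_0=2N$ and $\alpha_0=\beta_0=0$. Let $t_j=\binom{2L}{L+j}/\binom{2L}L$. Independently for each $i\ge1$, draw $j\in\{1,\dots,L\}$ with probability proportional to $t_j/j^2$, draw a uniform sign $\alpha_i$, and set

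$$x_i=\frac{j^2}{4L^2},\qquad\beta_i=\zeta(-1)^{j+1}\alpha_i.$$

A finite difference of order $2L$ annihilates polynomials of lower degree. So $\sum_{j=-L}^L(-1)^jt_jj^{2k}=0$ for $0\le k<L$. The case $k=0$ gives $\sum_{j\ge1}(-1)^{j+1}t_j=1/2$. Since $\sum_{j\ge1}t_j/j^2\le2$,

$$\zeta\,\mathbb E[x_i\alpha_i\beta_i]\ge\frac1{16L^2},\qquad\mathbb E[x_i^k\alpha_i\beta_i]=0\quad(2\le k\le L).\tag{7}$$

By Chebyshev's inequality, $\zeta\sum_ix_i\alpha_i\beta_i\ge W/(32L^2)$ with probability at least $1-64L^4/W\ge0.95$. Also $\sum_ix_i\le3N$ and $W\gtrsim\min\{S,N\}/\ell$. On this event,

$$\zeta J\gtrsim\frac{\gamma^\ell\min\{S,N\}}{\ell^2NL^2},$$

which is the required size.

**Indistinguishability.** No segment contains both the entry action and the reward of one visit. A segment can therefore be simulated from one sample $(i,\alpha_i)$ and one independent sample $(i',\beta_{i'})$, with indices drawn proportionally to $x$.

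Give the learner independent $\mathrm{Poisson}(x_i)$ numbers of samples of each kind for each $i$. Except with probability at most $2e^{-N/4}\le0.05$, this supplies the $N$ samples of each kind that are needed.

The observations for index $i$ depend on $\zeta$ only when both of its counts are positive. Their total variation is

$$\sum_{a,a'\ge1}\frac{\big|\mathbb E[\alpha_i\beta_i\,e^{-2x_i}x_i^{a+a'}]\big|}{a!\,a'!}\le\sum_{k>L}\frac{\mathbb E(4x_i)^k}{k!}\le2^{-L}.$$

Here we expanded the exponential, removed the terms of degree at most $L$ by (7), and used $x_i\le1/4$. The total variation for the original data is at most $W2^{-L}+0.1\le0.15$.

### B.3 The cost of heavy tails

If $p=2$, the third term is dominated by the first. So assume $p<2$, in which case $\sum_a\mu(a)(\gamma\rho(a))^p=1$. We may also assume $\delta<1/p$.

**Good action sequences.** Let $\nu(a)=\mu(a)(\gamma\rho(a))^p$. This is a probability distribution, and it differs from $\mu$ because $\mathbb E_\mu[\gamma\rho]<1$. For a block length $b$, choose a vector $z_*$ of action counts summing to $b$, supported where $\nu>0$, with $z_*/b\to\nu$ as $b\to\infty$. Call a sequence of $b$ actions *good* if its counts are $z_*$.

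Let $q\in(0,1)$ be the probability under $\mu$ that a sequence is good. Let $g$ be the value of $\prod\gamma\rho$ on a good sequence. By Stirling's formula and the definition of $\nu$,

$$\frac1b\log q\to-\mathrm{KL}(\nu\|\mu),\qquad\frac1b\log g\to\sum_a\nu(a)\log(\gamma\rho(a))=\frac1p\mathrm{KL}(\nu\|\mu).$$

We can therefore fix $b$ such that

$$g\ge q^{-1/p+\delta}.\tag{8}$$

If $\pi$ is deterministic, $b=1$ gives (8) with $\delta=0$.

**The MDP.** Let $\mathbb G=\mathbb Z_{b+1}^{\mathcal A}$, with unit vectors $e_a$. A *register* is an element of $\{\pm1\}^{\mathbb G}$. For integers $B$ and $V\le T$ chosen below, put

$$m=bB,\qquad W=Vm,\qquad\varepsilon=\frac V{20T(m+2)}.$$

There is a hub, and there are states $(j,i,o)$. Here $j\in\{0,\dots,m\}$ is a layer, $i\in\{1,\dots,W\}$ is an index, and $o$ is a register. Each *vertex* $(j,i)$ has a hidden mask $\chi_{j,i}\in\{\pm1\}^{\mathbb G}$. The *true register* of the state is the coordinatewise product $u=o\chi_{j,i}$. Under both priors the masks are independent and uniform.

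Every move into a layer draws a new uniform index. The rest of the dynamics is as follows.

- At the hub, the agent stays with probability $1-\varepsilon$. Otherwise it enters layer 0. There $u(z_*)$ has mean $\psi(a)$, where $a$ is the action taken, and the other coordinates are fresh uniform signs.
- From layer $j<m$, action $a$ leads to layer $j+1$ and shifts the true register to $\tilde u(z)=u(z+e_a)$. If $b$ divides $j+1$, the register is then reset: coordinate $z_*$ receives $\tilde u(0)$, and all other coordinates are fresh uniform signs.
- At layer $m$, the agent receives reward $\zeta u(z_*)$ and returns to the hub. All other rewards are zero.

A block of $b$ actions with counts $z$ thus copies coordinate $z$ into coordinate $z_*$. A good block preserves the bit at $z_*$. Any other block replaces it by a fresh sign.

Every action inside the corridor preserves the uniform distribution on registers. So $d_\mu$ is uniform within each layer. Under $\pi$, the register has density at most 2 with respect to uniform at entry, and hence at every layer. Thus $f\le2H$.

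The probability of entering the corridor at any given time is $\varepsilon/(1+\varepsilon(m+1))\ge\varepsilon/2$. A visit in progress at time 0 has mean reward zero. The $\pi$-probability of a good block is $qg/\gamma^b$. For all masks, therefore,

$$\zeta J\ge\frac{\varepsilon\gamma\bar\psi}{2(1-\gamma)}\,(qg)^B.\tag{9}$$

**Reduction to complete passes.** A *pass* is one traversal of the corridor, from the entry action to the reward. The sequence of layers has a known law, independent of the actions, indices, registers and masks. The segments meet at most $\varepsilon T(m+2)=V/20$ passes in expectation. Except with probability $0.05$, the data can therefore be simulated from $V$ independent complete passes under $\mu$.

The *skeleton* of these passes consists of their actions and indices. These variables are independent, and their law does not involve $\zeta$. A *slot* is a pair of a pass and a layer. It occupies one vertex.

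A *unit* is the part of one pass from layer $(k-1)b$ to layer $kb$, for some $1\le k\le B$. Call it *closed* if its actions are not good and no other pass visits any of its first $b$ vertices. Otherwise call it *open*. Form the undirected graph on the vertices whose edges are the steps of open units. A *crossing* is a path in this graph from layer 0 to layer $m$.

**Lemma 2.** *Given a skeleton with no crossing, the law of the observed passes does not depend on $\zeta$.*

*Proof.* In each of the first $b$ slots of a closed unit, the mask is used nowhere else. The observed registers in these slots are therefore uniform and independent of all other observations, and we may delete them.

The remaining slots of each pass form intervals. An interval that does not begin at layer 0 follows a closed unit. That unit outputs a fresh sign which affects no earlier remaining slot. So the interval begins with a uniform true register, independent of all earlier intervals. The transitions commute with negating the whole register. Hence the intervals have independent true registers, and each interval not beginning at layer 0 has a law invariant under negation.

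Let $\mathcal C$ consist of the vertices of layer $m$ and all vertices connected to them. Each interval is connected by steps of open units, so it lies either inside $\mathcal C$ or outside it. No interval inside $\mathcal C$ begins at layer 0, because there is no crossing.

Negate the true registers on the intervals inside $\mathcal C$, and negate the masks on $\mathcal C$. This preserves the joint law of these variables and leaves the remaining observed registers unchanged. It negates every reward, which has the same effect as replacing $\zeta$ by $-\zeta$. ∎

**Lemma 3.** *There is a constant $c_b\ge1$ such that, for all large $m$, the probability of a crossing is at most $c_bVq^B$.*

*Proof.* Take a crossing with no repeated vertex, and let $\Lambda\ge m$ be its number of edges. Split it into maximal runs along single passes, of lengths $r_1,\dots,r_k$. Each run moves in one direction through the layers.

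There are $V$ choices for the first pass. At each junction there are at most $2V$ choices of a new pass and a direction. The junction requires two specified slots to have the same index, which has probability $1/W$.

A run of length $r$ contains at least $r/b-2$ units that avoid its two endpoints. Each of them is open. So either its actions are good, or one of its first $b$ slots shares its index with a slot of another pass. The probabilities of these possible witnesses sum to at most

$$\theta=q+\frac{bV}W=q+\frac bm,$$

which is less than 1 for large $m$.

The junctions and the witnessing collisions occur at distinct vertices of the path, so they involve disjoint pairs of slots. The units involved are also distinct. We may restrict the union bound to descriptions with these properties, and for each such description the required events are independent. Consequently,

$$\Pr(\text{crossing})\le V\sum_{\Lambda\ge m}\sum_{k=1}^\Lambda\binom{\Lambda-1}{k-1}\Big(\frac2m\Big)^{k-1}\theta^{\Lambda/b-2k}\le\frac V{q^2}\sum_{\Lambda\ge m}\Big[\theta^{1/b}\Big(1+\frac2{mq^2}\Big)\Big]^\Lambda.$$

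The bracket is at most $q^{1/b}e^{3/(mq^2)}$, which is at most $q^{1/(2b)}$ for large $m$. The last sum is then at most $q^Be^{3/q^2}/(1-q^{1/(2b)})$. ∎

**Choice of parameters.** Set

$$V=\Big\lfloor\frac{c_1\min\{S,T\}}{\log^2T}\Big\rfloor,\qquad B=\Big\lceil\frac{\log(20c_bV)}{\log(1/q)}\Big\rceil.$$

If $V$ is below any fixed constant, then $\min\{S,T\}\lesssim\log^2T$, and the third term is dominated by the first. So we may assume that $V$, and hence $m$, is large. Since $m\lesssim\log T$, a small enough $c_1$ ensures that $V\le T$ and that the number of states, $1+(m+1)Vm\,2^{|\mathbb G|}$, is at most $S$.

By the reduction and Lemmas 2 and 3, the total variation between the two data distributions is at most $0.1$. Since $q^B\gtrsim1/V$, inequalities (8) and (9) give

$$\zeta J\gtrsim\frac V{T\log T}\,(q^B)^{1-1/p+\delta}\gtrsim\frac{V^{1/p-\delta}}{T\log T}\gtrsim\frac{\min\{S,T\}^{1/p-\delta}}{T\log^3T}.$$

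This proves the third term and completes the proof of Theorem 2. ∎

**Proof of Corollary 1.** For (i), apply Theorem 1 with the constant feature, and Theorem 2 with arbitrarily small $\delta$. For deterministic $\pi$, take $\delta=0$.

For the upper bound in (ii), extract segments of length $n\lceil H\log T\rceil$, separated by gaps of $\lceil2\log_2T\rceil\lceil\log^2T\rceil$ steps. After $k$ mixing times the distance to stationarity is at most $2^{-k}$. The segments are therefore within total variation $1/T$ of independent stationary segments. There are $T/(\log T)^{O(1)}$ of them, and Theorem 1 applies.

For the lower bound in (ii), the chain in B.1 mixes in one step. In B.3, from any state, the chain is at the hub after $m+1$ steps with probability at least $1-\varepsilon(m+1)\ge0.95$. Its mixing time is thus at most $m+1=O(\log T)$. Both constructions belong to the class for large $T$.

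For (iii), the case $p=2$ follows from B.1. If $p<2$, the joint law of the actions, rewards and constant features in B.3 depends neither on $W$ nor on the masks. The same is true of $J$. An estimator that uses only these observations has the same error for $W=1$ as for $W=Vm$. Choose $V$ as if $S=T$, and then set $W=1$. The resulting MDPs have $O_\delta(\log T)$ states. Running the construction with $\delta/2$ absorbs the logarithmic factors. ∎
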